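# Exact Redundancy Threshold of Sensor-wise Convex Fusion for Linear Systems with Derogatory Dynamics and Multi-Output Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state estimation for a linear Gaussian system with nonsingular system matrix $A$, when an unknown fixed set of at most $p$ out of $m$ sensors is compromised. Li and Mo showed that for non-derogatory $A$, a LASSO fusion of local linear estimates is secure under $2p$-sparse observability. We ask what remains true for derogatory $A$ if the residual of each sensor, with any number of outputs, is given the best possible convex penalty. We prove that a secure fusion of this kind exists if and only if every eigenspace of $A$ passes a static test. We then show that a sparse observability index of $\max\{2p,\,2g(p-1)+1\}$ is always sufficient, and that no smaller number is. Here $g-1$ is the largest number of dimensions that a sensor misses in an eigenspace it sees, so $g$ is at most the largest geometric multiplicity. Hence such fusion attains the $2p$ limit for every output matrix exactly when $p=1$ or $A$ is non-derogatory. Finally, if any $t$ sensors observe the system, then $m>2pt$ suffices whatever $g$ is. In this setting, for $p\ge4$ and $t\ge 8$, multi-output sensors can require a larger $m$ than single-output sensors ever do.

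## I. Introduction

Control systems depend on networked sensors whose readings an adversary may alter. Reconstructing the state despite $p$ compromised sensors requires $2p$-sparse observability [2], [3]. Estimators that search over sensor subsets reach this limit [4], but the reconstruction problem is NP-hard in general [5].

A cheaper approach runs one linear filter per sensor and fuses the results by a convex program that penalizes each sensor's residual. The decoders of Fawzi et al. [2] and the Kalman filter decomposition of Liu et al. [6] have this form. Han et al. [7] give nearly matching necessary and sufficient conditions for a *given* set of penalties to be secure in the static case.

Li and Mo [1] showed that the penalties can be *designed*. If $A$ is non-derogatory, a change of coordinates at each sensor makes the convex program secure at the $2p$ limit. Later work keeps this assumption, either for the unstable eigenvalues [8] or for all of them [9]. Other efficient designs assume that each eigenspace is fully seen by $2p+1$ sensors [5], or that one basis is adapted to all the unobservable subspaces [10]. For static problems, the numerical optimization of $\ell_1$ weights is studied in [11], [12].

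To our knowledge, it has not been asked whether the non-derogatory assumption is needed once all filters and penalties may be optimized, or how much redundancy replaces it. For nonsingular $A$ and the fusion rules of Definition 2, we obtain the following answers.

- A secure rule exists if and only if each eigenspace carries suitable seminorms. The lengths of the Jordan chains play no role (Theorem 1).
- The exact worst-case redundancy is $\max\{2p,2g(p-1)+1\}$, for sensors with any number of outputs. A second-order cone program attains it (Theorem 2).
- If any $t$ of the $m$ sensors observe the system, then $m/t>2p$ suffices. For $p\ge4$, multi-output sensors can fail up to $m/t=2p-7/8$, beyond the last failure of single-output sensors (Theorem 3).

*Organization:* Section II gives the model and preliminary results. Section III contains the main results, Section IV gives two examples, and Section V concludes. Three proofs are deferred to the Appendix.

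*Notations:* $M'$ is the conjugate transpose of $M$, $M^+$ is its pseudoinverse, and $\|\cdot\|$ is the Euclidean norm. A *Euclidean seminorm* has the form $u\mapsto\|Mu\|$. The canonical basis vectors are $e_i$. For an eigenvalue $\lambda$, we write $E_\lambda=\ker(A-\lambda I)\subseteq\mathbb C^n$.

## II. Problem Formulation and Preliminary Results

### A. Secure dynamic state estimation

Consider the system
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k)+a_i(k),\quad i=1,\dots,m, \tag{1}$$
where $A\in\mathbb R^{n\times n}$ and $C_i\in\mathbb R^{m_i\times n}$. The initial state and the i.i.d. noise sequences $w$ and $v$ are independent, zero-mean and Gaussian. An attack is *$p$-sparse*, $p\ge1$, if $a_i\equiv0$ outside a fixed set $\mathcal I$ with $|\mathcal I|\le p$. Let $O_i$ be the observability matrix of $(A,C_i)$. The following assumption, also made in [1], holds throughout.

**Assumption 1.** $A$ is nonsingular.

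Sensor $i$ *sees* a vector or subspace if $C_i$ does not vanish on it. The system is *$s$-sparse observable* if it stays observable after any $s$ sensors are removed. By the Popov–Belevitch–Hautus test, this means that every eigenvector is seen by at least $s+1$ sensors.

**Definition 1 (Effective multiplicity).** For an observable system, let
$$g=1+\max\{\dim(E_\lambda\cap\ker C_i):\ \text{sensor } i \text{ sees } E_\lambda\}.$$

Thus $g$ is at most the largest geometric multiplicity of $A$, with equality for single-output sensors. For multi-output sensors it can be much smaller.

A *local estimator* is a real filter
$$\zeta_i(k+1)=\Pi_i\zeta_i(k)+L_iy_i(k+1),\qquad\zeta_i(0)=0,$$
where $\Pi_i$ is strictly stable and shares no eigenvalue with $A$. It tracks $G_ix(k)$, where $G_i$ is the unique solution of
$$G_iA-\Pi_iG_i=L_iC_iA. \tag{2}$$
We write $\zeta$, $G$ and $C$ for the stacked quantities.

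**Definition 2 (Sensor-wise convex fusion).** A *rule* consists of local estimators, finite convex penalties $f_i\ge0$, a tolerance $\delta>0$, and a convex function $\Psi$ such that
$$c\triangleq\sup_r\Big|\Psi(r)-\sum_if_i(r_i)\Big|<\infty,\qquad \Psi(Gx)\to\infty\ \text{ as }\|x\|\to\infty .$$
At time $k$ it may return any point of
$$\mathcal X(k)=\{x:\Psi(\zeta(k)-Gx)\le\min_z\Psi(\zeta(k)-Gz)+\delta\}.$$

**Definition 3 (Security).** A rule is *$p$-secure* if every $p$-sparse attack gives
$$\sup_k\mathbb E\max_{\tilde x\in\mathcal X(k)}\|\tilde x-x(k)\|^2<\infty.$$
It *fails outright* if some $p$-sparse attack makes this supremum infinite even with $\min$ in place of $\max$.

Outright failure cannot be cured by tie-breaking or by solving the program exactly. By the triangle inequality, a $p$-secure rule is also secure in the sense of [1].

Definition 2 covers the decoders of [2], where $\Pi_i$ is a shift register. It also covers the estimators of [1], [6], which have the form
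$$\Psi(r)=\min_\mu\ \tfrac12\mu'W^{-1}\mu+\gamma\sum_i\|r_i-\mu_i\|_{(i)} \tag{3}$$
with $W\succ0$, $\gamma>0$ and norms $\|\cdot\|_{(i)}$. Here $f_i=\gamma\|\cdot\|_{(i)}$, and $c<\infty$ because norms are Lipschitz. Subset search, and rules that add a prior on stable modes, lie outside the class.

### B. Preliminary results

**Lemma 1.**

1. $\zeta_i(k)=G_ix(k)+\epsilon_i(k)+\alpha_i(k)$, where $\alpha_i$ is the response of the filter to $a_i$. The process $\epsilon$ is zero-mean Gaussian, has bounded covariance, and does not depend on the attack.
2. Let $n_0=\max_i\dim\zeta_i$. An attack on sensor $i$ can give $\alpha_i$ arbitrary values in the range of $G_i$ at times $n_0,2n_0,\dots$.
3. If $u\in E_\lambda$ and $C_iu=0$, then $G_iu=0$.
4. There are local estimators with $\ker G_i=\ker O_i$.

*Proof.* By (2), $\epsilon_i(k+1)=\Pi_i\epsilon_i(k)+(L_iC_i-G_i)w(k)+L_iv_i(k+1)$, which gives 1).

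Modulo the reachable subspace of $(\Pi_i,L_i)$, equation (2) is a homogeneous Sylvester equation, whose only solution is zero. Hence the range of $G_i$ is reachable, which gives 2). Statement 3) follows from $(\lambda I-\Pi_i)G_iu=\lambda L_iC_iu$.

For 4) we use the construction of [1], [6]. Pass each output through $n$ first-order filters whose poles $\pi_j$ are distinct and closed under conjugation, and use real coordinates. Up to a change of basis, $G_i$ consists of the blocks $C_iA(A-\pi_jI)^{-1}$. By partial fractions and Assumption 1, the matrices $A(A-\pi_jI)^{-1}$ span the polynomials in $A$. ∎

We also recall [6, Theorem 1], as used in [1]. Let $K$ be the steady-state Kalman gain. Suppose that $A-KCA$ has $n$ distinct eigenvalues, none shared with $A$, and take them as the poles $\pi_j$. Suppose that the stationary covariance $W$ of $\epsilon$ is nonsingular. Then the fixed-gain Kalman estimate $\hat x(k)$ minimizes $(\zeta(k)-Gx)'W^{-1}(\zeta(k)-Gx)$. We call this the *Kalman setting*. It is needed only in Corollary 1.

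## III. Main Results

We first reduce the design problem to the eigenspaces of $A$. We then find the redundancy under which the reduced problem is always solvable.

### A. An eigenspace test

A family $N_1,\dots,N_m$ of complex seminorms on $E_\lambda$ is *admissible* if each $N_i$ vanishes on $E_\lambda\cap\ker C_i$.

**Theorem 1.** A $p$-secure rule exists if and only if every $E_\lambda$ carries an admissible family with
$$\sum_{i\in\mathcal I}N_i(u)<\sum_{i\notin\mathcal I}N_i(u)\qquad\text{for all }u\in E_\lambda\setminus\{0\},\ |\mathcal I|\le p. \tag{4}$$
The rule can then be taken of the form (3), with any $W\succ0$, any $\gamma>0$, and any local estimators with $\ker G_i=\ker O_i$. If on some $E_\lambda$ the only admissible family satisfying the non-strict form of (4) is zero, then every rule fails outright.

*Proof.* Necessity and the last statement are proved in Appendix A.

For sufficiency, write the family on $E_\lambda$ as $N_i(u)=\nu_i^\lambda(C_iu)$, with seminorms $\nu_i^\lambda$ on $\mathbb C^{m_i}$. For $z\in\mathbb C^n$ put
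$$\phi(z)=\sum_{i\notin\mathcal I}\nu_i^\lambda(C_iz)-\sum_{i\in\mathcal I}\nu_i^\lambda(C_iz).$$
This function is Lipschitz, homogeneous, and positive on $E_\lambda\setminus\{0\}$. The distance from $z$ to $E_\lambda$ is at most a constant times $\|(A-\lambda I)z\|$. Hence there are $\beta,T>0$, common to all $\lambda$ and $\mathcal I$, such that
$$\phi(z)\ge\beta\|z\|-\beta T\|(A-\lambda I)z\|. \tag{5}$$

As in [5], split $x=\sum_\lambda x_\lambda$ along the generalized eigenspaces, whose dimensions are $n_\lambda$. Define
$$h_i(x)=\sum_\lambda\sum_{j=0}^{n_\lambda-1}T^j\,\nu_i^\lambda\big(C_i(A-\lambda I)^jx_\lambda\big).$$
When (5) is applied to each term, the sum over $j$ telescopes, so
$$\sum_{i\notin\mathcal I}h_i(x)-\sum_{i\in\mathcal I}h_i(x)\ge\beta\sum_\lambda\|x_\lambda\|\ge\beta\|x\|.$$
The spectral projectors are polynomials in $A$, so $h_i$ vanishes on $\ker O_i=\ker G_i$. Define the norms $\|r\|_{(i)}=h_i(G_i^+r)+\eta\|r\|$. For small $\eta>0$,
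$$\sum_{i\notin\mathcal I}\|G_ix\|_{(i)}-\sum_{i\in\mathcal I}\|G_ix\|_{(i)}\ge\tfrac\beta2\|x\|. \tag{6}$$

Now let $\tilde x\in\mathcal X(k)$ and $\xi=\tilde x-x(k)$. On moving from $x(k)$ to $\tilde x$, a compromised penalty drops by at most $\gamma\|G_i\xi\|_{(i)}$. An honest penalty grows by at least $\gamma(\|G_i\xi\|_{(i)}-2\|\epsilon_i(k)\|_{(i)})$. The sum of the penalties grows by at most $2c+\delta$. Therefore (6) gives
$$\|\tilde x-x(k)\|\le\frac2\beta\Big(2\sum_i\|\epsilon_i(k)\|_{(i)}+\frac{2c+\delta}{\gamma}\Big).$$
The right side does not depend on the attack and has bounded second moment. ∎

The Kalman recovery property of [1], [6] carries over, by the same argument as there.

**Corollary 1.** In the Kalman setting and without attack, $\hat x(k)$ is the unique exact minimizer for this rule with a probability that tends to $1$ as $\gamma\to\infty$, uniformly in $k$.

*Proof.* Let $\varphi=\zeta-G\hat x$ and $\ell=W^{-1}\varphi$, so that $G'\ell=0$. If $\zeta=Gx+\mu+\nu$, strict convexity gives
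$$\tfrac12\mu'W^{-1}\mu\ge\tfrac12\varphi'W^{-1}\varphi-\ell'\nu,$$
with equality only for $\mu=\varphi$. Hence $\hat x$ is the unique minimizer whenever every $\ell_i$ has dual norm below $\gamma$. Finally, $\ell$ is a fixed linear function of $\epsilon(k)$. ∎

### B. The exact threshold

**Theorem 2.** Let $s^*(p,g)=\max\{2p,\ 2g(p-1)+1\}$.

1. If the system has effective multiplicity $g$ and is $s^*(p,g)$-sparse observable, then it has a $p$-secure rule of the form (3). Each $\|\cdot\|_{(i)}$ is a sum of at most $2n+1$ Euclidean seminorms, so the fusion is a second-order cone program.
2. Let $A$ be any nonsingular matrix with largest geometric multiplicity $g$. There are single-output sensors for which the system is $(s^*(p,g)-1)$-sparse observable and has no $p$-secure rule. If $p,g\ge2$, this happens on a nonempty open set of output matrices, and every rule fails outright there.

For $p,g\ge2$ we have $s^*-1\ge2p$, and otherwise $s^*=2p$. This gives a converse to [1], with one exception.

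**Corollary 2.** Fix a nonsingular $A$ and $p\ge1$. Every $2p$-sparse observable pair $(A,C)$ has a $p$-secure rule if and only if $p=1$ or $A$ is non-derogatory.

The next three lemmas concern linear maps $C_i$ on a finite-dimensional complex space $E\ne0$. We call an admissible family *balanced* if
$$2p\,N_i(u)<\sum_jN_j(u)\qquad\text{for all } i \text{ and all }u\neq0. \tag{7}$$
Summing (7) over $i\in\mathcal I$ gives (4). For single-output sensors, (7) is the simplest verifiable condition of Juditsky and Nemirovski [11].

**Lemma 2.** If $p=1$ and every nonzero vector is seen by at least three sensors, then there is a balanced family of Euclidean seminorms.

*Proof.* Let $J_i$ embed the outputs of sensor $i$ into the stacked output space. Let $P$ be the orthogonal projector with kernel $CE$, and put $N_i(u)=\|PJ_iC_iu\|$. The vectors $PJ_jC_ju$ sum to zero, so $N_i(u)\le\sum_{j\ne i}N_j(u)$.

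Equality forces these vectors to be collinear. In that case, take two sensors $j,l$ that see $u\neq 0$. Some nontrivial combination of $J_jC_ju$ and $J_lC_lu$ lies in $CE$. This gives a nonzero vector seen by at most two sensors, a contradiction. ∎

The next lemma is a block form of the change of density of Lewis [13].

**Lemma 3.** If $\sum_i\dim C_iU>2p\dim U$ for every nonzero subspace $U\subseteq E$, then there is a balanced family of Euclidean seminorms.

*Proof.* We seek $W_i\succeq0$ such that, with $S_i=C_i'W_iC_i$,
$$S\triangleq\sum_jS_j\succ2p\,S_i\qquad\text{for all } i. \tag{8}$$
Suppose there are none. Separation gives $X_i\succeq0$ with $X=\sum_iX_i\ne0$ and $\sum_j\operatorname{tr}\big(S_j(X-2pX_j)\big)\le0$ for all choices $W_j\succeq0$.

Let $U$ be the range of $X$. Write $X_j=X^{1/2}Y_jX^{1/2}$, where the $Y_j\succeq0$ sum to the orthogonal projector onto $U$. For $W_j=(C_jXC_j')^+$, the matrix $X^{1/2}S_jX^{1/2}$ is an orthogonal projector of rank $\dim C_jU$. Hence
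$$\sum_j\dim C_jU\le2p\sum_j\operatorname{tr}Y_j=2p\dim U,$$
a contradiction.

Given (8), the matrices $B_i=S^{-1/2}S_iS^{-1/2}$ sum to $I$ and have norm below $1/(2p)$. So $N_i(u)=\|B_iS^{1/2}u\|$ is admissible, and $2pN_i(u)<\|S^{1/2}u\|\le\sum_jN_j(u)$. ∎

For single-output sensors, the factor $2p$ in Lemma 3 can be lowered by one. The proof is in Appendix B.

**Lemma 4.** Let $p\ge2$ and let $c_1,\dots,c_m$ be linear functionals on $E$. Suppose every nonzero subspace $U$ is seen by more than $\max\{2p,(2p-1)\dim U\}$ of them. Then $N_i(u)=\omega_i|c_iu|$ is balanced for some weights $\omega_i\ge0$.

Theorem 3 will show that this improvement is false for multi-output sensors. The proof below therefore isolates a subspace on which the sensors can be reduced to one output without loss, and applies Lemma 3 to the quotient.

*Proof of Theorem 2, part 1.* By Theorem 1 and its proof, it suffices to find on each $E=E_\lambda$ a balanced family whose members are sums of at most two Euclidean seminorms. Lemma 2 does this for $p=1$. Let $p\ge2$ and $s=s^*(p,g)$. Give the zero seminorm to the sensors that do not see $E$, and discard them.

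Choose a subspace $U\subseteq E$, possibly zero, of the largest dimension $d$ for which
$$\sum_i\dim C_iU\le2pd. \tag{9}$$
By maximality, the induced maps $E/U\to C_iE/C_iU$ satisfy the hypothesis of Lemma 3. Let $(N_i^{(1)})$ be the resulting family, pulled back to $E$, or the zero family if $U=E$. If $d=0$ we are done, so assume $d\ge1$.

*Step 1: $d\le g$.* At least $s+1>2p$ sensors remain, so by (9) one of them is not injective on $U$. A nonzero vector in its kernel is seen by $s+1$ others, so at least $s+2$ sensors remain. Each has rank at least $d-g+1$ on $U$. Moreover,
$$2(s+2)-2p(g+1)\ge2(g-1)(p-2)+2>0.$$
If $d\ge g+1$, the left side of (9) would therefore be at least $2(s+2)+(s+2)(d-g-1)>2pd$, which is impossible.

*Step 2: a counting property.* We claim that
$$\text{every nonzero subspace } V\subseteq U \text{ is seen by at least } s+\dim V \text{ sensors.} \tag{10}$$
Since $2(s+1)\ge4g(p-1)+4>2pg\ge2pd$, inequality (9) allows at most $s$ sensors of rank two or more on $U$.

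We use induction on $\dim V$. Dimension one is sparse observability. A larger $V$ is seen by at least $s+1$ sensors, and one of them has rank one on $U$. Its kernel in $V$ has dimension $\dim V-1$, and so is seen by at least $s+\dim V-1$ other sensors. This proves (10).

*Step 3: reduction to one output.* We follow the idea of Rado's transversal theorem [14]. Replace one map $C_i$ by a functional $c_i=\ell C_i$. Choose $\ell$ so that $c_i$ sees each of the finitely many subspaces $U\cap\bigcap_{j\in F}\ker C_j$ that $C_i$ sees, where $F$ ranges over sets of sensors.

Suppose that $C_i$ sees $V\subseteq U$ but $c_i$ does not. Let $\bar V\supseteq V$ be the intersection of $U$ with the kernels of all sensors that did not see $V$ before the replacement. Then $V$ and $\bar V$ were seen by the same sensors. Since $c_i$ sees $\bar V$, we have $\dim \bar V>\dim V$. Hence $V$ was seen by at least $s+\dim V+1$ sensors, and (10) survives the replacement.

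Repeat this for every sensor. Since $\dim V\le g$, we have $s+\dim V>\max\{2p,(2p-1)\dim V\}$. Lemma 4 now gives seminorms $N_i^{(2)}(u)=\omega_i|c_iu|$ that are admissible on $E$ and balanced on $U$.

*Step 4: combining the two families.* On the unit sphere of $E$, the family $N^{(2)}$ satisfies (7) in an open neighborhood of $U$. The family $N^{(1)}$ satisfies the non-strict form of (7) everywhere, and has a uniform positive margin outside that neighborhood. Hence $N^{(2)}+\tau N^{(1)}$ is balanced for large $\tau$. ∎

*Proof of Theorem 2, part 2.* Every eigenspace has dimension at most $g$. Hence, for $C$ in an open dense set of real $m\times n$ matrices, any $g$ rows observe the system. Call such $C$ generic. It is $(m-g)$-sparse observable. Fix $\lambda$ with $\dim E_\lambda=g$.

If $s^*=2p$, take a generic $C$ with $m=2p-1+g$. Some eigenvector is annihilated by $g-1$ rows and so is seen by at most $2p$ sensors. The $p$ largest values $N_i(u)$ then violate (4).

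If $p,g\ge2$, take $m=(2p-1)g$, so that $m-g=s^*-1$. Divide the sensors into $g$ groups of size $2p-1$. Let $u_1,\dots,u_g$ be a basis of $E_\lambda$, chosen real if $\lambda$ is real. If $\lambda$ is not real, the real and imaginary parts of these vectors are linearly independent. In both cases there are real rows $C_i^0$ such that $C_i^0u_b$ is $1$ for $i$ in group $b$ and $0$ otherwise. Take any generic $C$ with
$$|C_iu_b-C_i^0u_b|<\eta\triangleq\frac1{2p(g+1)}\qquad\text{for all } i,b.$$

An admissible family has the form $\omega_i|C_iu|$. Suppose it is nonzero. Let group $b$ have the largest total weight $\Omega>0$, and let $\mathcal I$ consist of its $p$ heaviest sensors. The total weight of all sensors is at most $g\Omega$, so
$$\sum_{i\in\mathcal I}\omega_i|C_iu_b|-\sum_{i\notin\mathcal I}\omega_i|C_iu_b|\ge\frac{\Omega}{2p-1}-\eta g\Omega>0.$$
By Theorem 1, every rule fails outright. ∎

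**Remark 1.** For single-output sensors, the design does not require computing the sparse observability index. Let $c_i$ be the restriction of $C_i$ to $E_\lambda$. By scaling and the Hahn–Banach theorem, an observable system has balanced weights on $E_\lambda$ exactly when the constraints
$$\sum_jZ_{ij}c_j=(2p\,\omega_i+1)c_i,\qquad|Z_{ij}|\le\omega_j\qquad\text{for all } i,j$$
are feasible. This is a cone program in $m^2+m$ unknowns, of the kind used in [11]. The proof of Theorem 2 shows that it is feasible at the threshold.

### C. Bounds that do not depend on the multiplicity

With multi-output sensors, a few sensors may observe a system whose effective multiplicity is very large. The next theorem covers this situation.

**Theorem 3.** Let $t\le m$, and consider systems that are observable from every set of $t$ sensors.

1. If $m>2pt$, every such system has a $p$-secure rule.
2. If $m\ge\max\{t+2p,(2p-1)t+1\}$, every such system with single-output sensors has a $p$-secure rule.
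3. If $p\ge4$ and $2p+1\le m\le(2p-\frac78)t$, there is such a system with multi-output sensors on which every rule fails outright.

*Proof.* Let $U$ be a subspace of an eigenspace. The sum of $\dim C_iU$ over any $t$ sensors is at least $\dim U$. Averaging gives $\sum_i\dim C_iU\ge(m/t)\dim U$, so 1) follows from Lemma 3 and Theorem 1. In 2) we have $g\le t$ and the system is $(m-t)$-sparse observable, so Theorem 2 applies. Part 3) is proved in Appendix C. ∎

For $p\ge4$ and $t\ge8$, the value $m=(2p-1)t+1$ satisfies the conditions of both 2) and 3). So the two kinds of sensors have different thresholds in terms of $t$, although they have the same threshold in terms of $g$.

## IV. Examples

*The smallest gap.* Let $A=I_2$ and $p=2$, with the six rows
$$(1,0),\quad(1,\pm0.1),\quad(0,1),\quad(\pm0.1,1).$$
The system is $4$-sparse observable, so it meets the $2p$ limit. Given nonzero weights, assume by symmetry that the first three rows have the larger total weight $\Omega$. At $u=e_1$, the two heaviest of them contribute at least $2\Omega/3$. All other rows contribute at most $\Omega/3+0.1\Omega$. Thus every rule fails outright.

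Adding the row $(1,1)$ raises the index to $s^*(2,2)=5$. Give it weight $0.9$ and give the other rows weight $1$. Complex $u$ reduce to real $u$ by averaging over $\operatorname{Re}(e^{\mathrm i\theta}u)$. By piecewise linearity and symmetry, it then suffices to check (7) in four directions.

| $u$ | $(0,1)$ | $(-0.1,1)$ | $(0.1,1)$ | $(1,-1)$ |
|---|---|---|---|---|
| $\sum_jN_j(u)$ | 4.10 | 4.11 | 4.29 | 6.00 |
| $4\max_iN_i(u)$ | 4.00 | 4.04 | 4.04 | 4.40 |

*Identical agents.* Structured systems can do better than the worst case. Let $A=I\otimes A_0$ with $A_0$ nonsingular and non-derogatory. Let sensor $i$ measure $D_i(x_a-x_b)$ for two agents $a,b$, where $x_0\equiv0$ is a reference.

The eigenvectors have the form $z\otimes u_\lambda$. Put $z_0=0$, and let $N_i=|z_a-z_b|$ if $D_iu_\lambda\neq0$ and $N_i=0$ otherwise. Under $2p$-sparse observability, every cut of the measurement graph contains at least $2p+1$ sensors of the first kind. By Crofton's formula, $|z_a-z_b|$ is proportional to the measure of the lines in $\mathbb C$ that separate $z_a$ from $z_b$. Each such line defines a cut, in which the honest sensors form a majority. So (4) holds, and $2p$-sparse observability suffices for any number of agents. A related exactness of $\ell_1$ relaxation for static networks appears in [15].

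## V. Conclusion

For nonsingular dynamics, we characterized the systems that admit a secure sensor-wise convex fusion, and found the exact sparse observability index that guarantees one. Against a single compromised sensor, such fusion needs no redundancy beyond the $2p$ limit. Against two or more, the non-derogatory matrices are the only ones for which this holds with every output matrix. We did not determine the exact critical ratio $m/t$ for multi-output sensors. For $p\ge4$ it lies between $2p-7/8$ and $2p$.

## Appendix

### A. Proof of necessity in Theorem 1

The first step adapts the asymptotic slope argument of [7] and also treats the case of equality. Given a rule, let
$$h_i(u)=\lim_{\sigma\to\infty}f_i(\sigma G_iu)/\sigma\in[0,\infty].$$
These functions are sublinear. The growth condition in Definition 2 gives $\sum_ih_i(u)>0$ for $u\neq0$.

Fix a real $u\ne0$, a set $\mathcal I$ with $|\mathcal I|\le p$, and numbers $R,\tau>0$. Let $\alpha_i=\sigma G_iu$ for $i\in\mathcal I$ and $\alpha_i=0$ otherwise. In terms of the error $\xi$, the objective is $J(\xi)=\Psi(\epsilon+\alpha-G\xi)$.

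Replace $\xi$ by $\xi+\tau u$. An honest penalty grows by at most $\tau h_i(-u)$. The drop of a compromised penalty increases to $\tau h_i(u)$ as $\sigma\to\infty$. By Dini's theorem, this convergence is uniform on $\|\epsilon\|,\|\xi\|\le R$. When all the $h_i$ are finite, put
$$\Delta=\sum_{i\in\mathcal I}h_i(u)-\sum_{i\notin\mathcal I}h_i(-u).$$
Then, for large $\sigma$ and all $\|\epsilon\|,\|\xi\|\le R$,
$$J(\xi+\tau u)-J(\xi)\le2c+1-\tau\Delta. \tag{11}$$

- If $\Delta>0$, choose $\tau$ so that the right side is below $-\delta$. Then every permitted output has error above $R$.
- If some $h_i(u)=\infty$, take $\mathcal I=\{i\}$ and $\tau=1$. The honest increments are bounded on the compact set above, so the same conclusion holds.
- If $\Delta=0$, let $\kappa=\min\{1,\delta/(2c+1)\}$ and choose $\tau$ with $\kappa\tau\|u\|>2R$. If a minimizer $\xi$ has $\|\xi\|\le R$, then (11) and convexity show that $\xi+\kappa\tau u$ is also permitted. So some permitted output has error above $R$.

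By Lemma 1, a single attack can realize these values of $\alpha$ for $R=1,2,\dots$ at times $k=Rn_0$. Also $\Pr(\|\epsilon(Rn_0)\|\le R)\to1$. Hence the rule fails outright in the first two cases, and is not $p$-secure in the third.

Now suppose that all $h_i$ are finite. For $u\in E_\lambda$ define
$$N_i(u)=\int_0^{2\pi}h_i\big(\operatorname{Re}(e^{\mathrm i\theta}u)\big)\,d\theta .$$
These are complex seminorms, and they are admissible by Lemma 1. For $u\ne0$, the vector $\operatorname{Re}(e^{\mathrm i\theta}u)$ vanishes for only finitely many $\theta$, so the family is nonzero. If the rule is $p$-secure, then always $\Delta<0$, and integration gives (4). If the rule does not fail outright, then always $\Delta\le0$, and integration gives the non-strict form. ∎

### B. Proof of Lemma 4

We need a rank bound.

**Lemma 5.** Let $r\ge2$ be an integer. Let $M\in\mathbb C^{q\times q}$ be irreducible, with unit diagonal and $\sum_{j\ne i}|M_{ij}|\le r$ for all $i$. If every column has at least $r+2$ nonzero entries, then $q\le r\operatorname{rank}M$.

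The inequality of Fan and Hoffman [16] gives the factor $r+1$. Lavi's bin-packing refinement [17] gives the factor $r$ when the row sums are strictly below $r$. We need the boundary case. The proof combines Lovász's partition argument [18] with the vertex moves familiar from proofs of Brooks' theorem [19].

*Proof.* Let $d=\operatorname{rank}M$, and suppose $q\ge rd+1$.

*Scaling.* The matrix of off-diagonal moduli has a Perron root $\rho\le r$. Scale the rows of $M$ by its left Perron vector and the columns by its right Perron vector. The diagonal stays positive, and the off-diagonal moduli in row $i$ and in column $i$ each sum to $\rho M_{ii}$.

For $i\neq j$ put $b_{ij}=(|M_{ij}|+|M_{ji}|)/2$, and write $b(i,T)=\sum_{j\in T\setminus\{i\}}b_{ij}$. These weights define a connected graph. Vertex $i$ has total weight at most $rM_{ii}$ and has at least $r+1$ neighbors.

*Light sets.* Call $T$ *light* if $b(i,T)\le M_{ii}$ for all $i\in T$. Call a connected component of $T$ *tight* if equality holds at all its vertices. Let $H=(M+M')/2$, so that $|H_{ij}|\le b_{ij}$. For $\xi$ supported on $T$,
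$$\xi'H\xi=\sum_{i\in T}\big(M_{ii}-b(i,T)\big)|\xi_i|^2+\sum_{\{i,j\}\subseteq T}\Big(b_{ij}(|\xi_i|^2+|\xi_j|^2)+2\operatorname{Re}(\bar\xi_iH_{ij}\xi_j)\Big).$$
If $T$ is light, every term is nonnegative. If moreover $M_{TT}\xi=0$, every term vanishes. The support of $\xi$ is then a union of tight components, and on every edge inside $T$,
$$|\xi_i|=|\xi_j|,\qquad H_{ij}\xi_j=-b_{ij}\xi_i. \tag{12}$$
In particular, a light set without tight components has $M_{TT}$ nonsingular, so $|T|\le d$.

*Optimal partitions.* Call a partition into $r$ possibly empty parts *optimal* if it minimizes the total weight inside the parts. Each vertex then has no more weight to its own part than to any other, so all parts are light. A vertex $i$ of a tight component has weight exactly $M_{ii}$ to every part. Moving it to any other part therefore preserves optimality.

Fix a vertex $o$. Choose an optimal partition that minimizes $\sum_K(1+\operatorname{dist}(K,o))$, where $K$ ranges over the tight components and distance is measured in the graph.

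Suppose some tight $K$ misses $o$. Let $i\in K$ be nearest to $o$, and let $l$ be a neighbor of $i$ that is nearer still. Then $l$ lies in another part. Move $i$ there. No component of $K\setminus\{i\}$ is tight, and the only possible new tight component contains $l$. The sum decreases, a contradiction. So there is at most one tight component.

Some part has more than $d$ vertices, so there is exactly one tight component $K$, say in the first part. Choose $i\in K$ with $K\setminus\{i\}$ connected, and let $T_1,\dots,T_r$ be the parts with $i$ deleted. They are light and have no tight components. Since $q\ge rd+1$, each has exactly $d$ vertices and a nonsingular principal submatrix. Also $b(i,T_a)=M_{ii}$ for every $a$.

Whenever $T_a\cup\{l\}$ is light for a vertex $l\notin T_a$, its principal submatrix has size $d+1$ and is singular. So the component of $l$ is tight, and it is the support of a null vector with entries of modulus one. This applies in particular to $l=i$, for every $a$.

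*Claim: if the neighbors of $i$ in $T_a$ lie in a single component $Q$ of $T_a$, then $i$ has exactly one neighbor in each other part.*

Let $T=T_a\cup\{i\}$, and let $\xi$ be the null vector supported on $Q\cup\{i\}$. Since $H_{TT}\succeq0$ and $\xi'H\xi=0$, we have $H_{TT}\xi=0$, and hence $(M_{TT})'\xi=0$. The submatrix $M_{TT}$ has the same rank $d$ as $M$, so both null relations extend to all of $M$. Thus $H\xi=0$.

Let $l$ be a neighbor of $i$ in another part $T_{a'}$. Row $l$ of $H\xi=0$ reads
$$H_{li}\xi_i=-\sum_{j\in Q}H_{lj}\xi_j. \tag{13}$$
The vertex $l$ lies in the tight component of $T_{a'}\cup\{i\}$. So $|H_{li}|=b_{li}>0$ by (12), and (13) shows that $l$ has a neighbor in $Q$.

Put $i$ in $T_{a'}$ and then move $l$ to $T_a$. The partition stays optimal, so $T_a\cup\{l\}$ is light. Its tight component contains $Q\cup\{l\}$ and supports a null vector $\chi$ with entries of modulus one.

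Tightness in both sets gives $b_{jl}=M_{jj}-b(j,T_a)=b_{ji}$ for $j\in Q$. Hence $b(l,Q)=b(i,Q)=M_{ii}$. Since $Q$ is connected, (12) lets us rotate $\chi$ so that $\chi=\xi$ on $Q$. By (12) again, the right side of (13) equals $b(l,Q)\chi_l$. Therefore $b_{li}=M_{ii}=b(i,T_{a'})$, which proves the claim.

Apply the claim with $a=1$. Then $i$ has a single neighbor in $T_2$, so the claim also applies with $a=2$. Hence $i$ has exactly $r$ neighbors, a contradiction. ∎

*Proof of Lemma 4.* Consider the compact set of vectors $(|c_ju|)_j-2p|c_iu|e_i\in\mathbb R^m$, over all $i$ and all unit vectors $u$. If its convex hull misses the nonpositive orthant, strict separation gives the required weights.

Otherwise there are finitely many nonzero vectors $u_\alpha$, with labels $i_\alpha$, such that
$$\sum_\alpha|c_ju_\alpha|\le2p\sum_{\alpha:\,i_\alpha=j}|c_ju_\alpha|\qquad\text{for all } j. \tag{14}$$
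Rotate each $u_\alpha$ so that $c_{i_\alpha}u_\alpha\ge0$. Put $z_i=\sum_{\alpha:\,i_\alpha=i}u_\alpha$ and $\mathcal S=\{i:c_iz_i>0\}$. By (14), the sensors outside $\mathcal S$ see no $u_\alpha$, so $\mathcal S$ is nonempty. Also $\sum_{i\in\mathcal S}|c_jz_i|\le2p\,c_jz_j$ for $j\in\mathcal S$.

Shrink $\mathcal S$ to a minimal nonempty set such that $c_jz_i=0$ for all $i\in\mathcal S$ and $j\notin\mathcal S$. The matrix $M_{ji}=c_jz_i/c_jz_j$ on $\mathcal S$ is then irreducible. Each $z_i$ is seen by at least $2p+1$ sensors, so Lemma 5 applies with $r=2p-1$. The span $U$ of the $z_i$, $i\in\mathcal S$, is thus seen by only
$$|\mathcal S|\le(2p-1)\operatorname{rank}M\le(2p-1)\dim U$$
sensors, a contradiction. ∎

### C. Proof of Theorem 3, part 3

Take $A=I$. Call an output matrix *obstructed* if the only admissible family of real seminorms on $\mathbb R^n$ that satisfies the non-strict form of (4) is zero. A complex seminorm that vanishes on $\mathbb R^n$ is zero. So by Theorem 1, every rule fails outright on an obstructed system.

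*An obstructed block.* On $\mathbb R^8$ take the following $2p+1$ sensors:

- sensor $0$ reports $\Sigma(x)=\sum_jx_j$;
- sensor $i\in\{1,\dots,8\}$ reports all coordinates except $x_i$;
- $2p-8$ full sensors report $x$.

Together they have $16p-7$ outputs. Suppose that a nonzero admissible family satisfies the non-strict form of (4). Average it over the permutations of the coordinates and of the full sensors. The average is still a nonzero solution.

Placing half of the full sensors in $\mathcal I$ cancels their contributions. So $N_0,\dots,N_8$ satisfy the non-strict inequality for $|\mathcal I|\le4$. In particular, if one of these nine values is zero, the other eight are equal.

Write $N_0=\omega|\Sigma|$. On $\ker\Sigma$, the seminorms $N_1,\dots,N_8$ equal a common permutation-invariant seminorm $\phi$. Admissibility gives $N_i(x)=\phi(x-\Sigma(x)e_i)$. Evaluating at $x=e_j$, where $N_j$ vanishes, gives
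$$\phi(e_j-e_i)=\omega\qquad(i\ne j). \tag{15}$$

Let $u=(1,1,1,1,-1,-1,-1,-1)'$. Whenever $\Sigma(x)=1$, we have
$$\sum_{i=5}^8\phi(x-e_i)-\sum_{i=1}^4\phi(x-e_i)\le\omega .$$
Put $x=\sigma z+e_1$, where $\phi$ is differentiable at $z\in\ker\Sigma$ with derivative $\psi_z$. Letting $\sigma\to\infty$ gives $\psi_z(u)\le\omega$. Such points $z$ are dense, the $\psi_z$ are bounded, and $\psi_z(z)=\phi(z)$. Letting $z\to u$ yields $\phi(u)\le\omega$.

Now take $x=u+e_8$, so that $N_0(x)=\omega$.

- For $i\in\{1,2,3,4,8\}$, the vector $x-e_i$ is an average of permutations of $u$. Hence $N_i(x)\le\omega$.
- For $i\in\{5,6,7\}$, exchanging coordinates $1$ and $i$ changes $x-e_i$ by $3(e_i-e_1)$. By (15), $N_i(x)\ge3\omega/2$.

The set $\mathcal I=\{0,5,6,7\}$ gives $11\omega/2\le5\omega$, so $\omega=0$. By (15), $\phi=0$. If $p>4$, placing $p-3$ full sensors in $\mathcal I$ shows that their seminorm vanishes too. This contradicts the choice of the family, so the block is obstructed.

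*Direct sum.* Take $m$ copies of the block, so that $n=8m$. Assign the $2p+1$ roles in copy $l$ to sensors $l,l+1,\dots,l+2p$ modulo $m$. Each sensor plays each role once, so it has $16p-7$ linearly independent outputs. Any solution vanishes on every copy, and hence everywhere by subadditivity. So the resulting matrix $C$ is obstructed.

*Perturbation.* All matrices of the same size near $C$ are obstructed. Otherwise there would be matrices $C^{(k)}\to C$ with nonzero solutions $\nu_i^{(k)}(C_i^{(k)}x)$. Normalize them so that the largest value of the $\nu_i^{(k)}$ on the unit sphere is one. By the Arzelà–Ascoli theorem, a subsequence converges to a solution for $C$. This solution is nonzero because each $C_i$ is onto, a contradiction.

Finally, $t(16p-7)\ge8m=n$. So for a generic matrix near $C$, every set of $t$ sensors observes the system. ∎

## References

[1] Z. Li and Y. Mo, "Low complexity secure state estimation design for linear system with non-derogatory dynamics," arXiv preprint, May 2021.

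[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, 2014.

[3] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," *IEEE Trans. Autom. Control*, 2016.

[4] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada, "Secure state estimation against sensor attacks in the presence of noise," *IEEE Trans. Control Netw. Syst.*, 2017.

[5] Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," *Automatica*, 2022; arXiv:2101.01827.

[6] X. Liu, Y. Mo, and E. Garone, "Local decomposition of Kalman filters and its application for secure state estimation," *IEEE Trans. Autom. Control*, 2021.

[7] D. Han, Y. Mo, and L. Xie, "Convex optimization based state estimation against sparse integrity attacks," *IEEE Trans. Autom. Control*, 2019; arXiv:1511.07218.

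[8] Z. Li and Y. Mo, "Efficient secure state estimation against sparse integrity attack for regular linear system," *Int. J. Robust Nonlinear Control*, 2023.

[9] Z. Li, A. T. Nguyen, A. M. H. Teixeira, Y. Mo, and K. H. Johansson, "Secure filtering against spatio-temporal false data attacks under asynchronous sampling," arXiv:2411.19765.

[10] J. G. Lee, J. Kim, and H. Shim, "Fully distributed resilient state estimation based on distributed median solver," *IEEE Trans. Autom. Control*, 2020.

[11] A. Juditsky and A. Nemirovski, "On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization," *Math. Program.*, 2011; arXiv:0809.2650.

[12] A. Giloni, J. S. Simonoff, and B. Sengupta, "Robust weighted LAD regression," *Comput. Statist. Data Anal.*, 2006.

[13] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, 1978.

[14] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, 1942.

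[15] K. C. Sou, H. Sandberg, and K. H. Johansson, "On the exact solution to a smart grid cyber-security analysis problem," *IEEE Trans. Smart Grid*, 2013.

[16] K. Fan and A. J. Hoffman, "Lower bounds for the rank and location of the eigenvalues of a matrix," *Nat. Bur. Standards Appl. Math. Ser.*, vol. 39, 1954.

[17] Y. Lavi, "Vector packing and sharp bounds for matrices of bounded rank," arXiv:2612.02539.

[18] L. Lovász, "On decomposition of graphs," *Studia Sci. Math. Hungar.*, 1966.

[19] R. L. Brooks, "On colouring the nodes of a network," *Proc. Cambridge Philos. Soc.*, 1941.
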